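# On Unmixing Simplices from Few Samples: A Statistical–Computational Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many uniform samples from an unknown $K$-dimensional simplex are needed to unmix it, that is, to recover its vertices and the mixing weights. The known guarantee for the minimum-volume simplex begins at about $K^2$ samples. We show that this estimator recovers the weights from $O(K)$ samples, and that the minimax vertex error is $\Theta(K/n)$ for $K\lesssim n\le K^2$. We then identify a computational threshold at $K^{3/2}$ samples. Above it, up to logarithmic factors, a polynomial-time algorithm attains the minimax error. Below it, low-degree polynomials of the data have vanishing correlation with every additive statistic of the vertices, even when the simplex is known up to a rotation.

## 1 Introduction

A hyperspectral pixel or a bulk tumor sample is a blend of pure sources that are never observed alone. With $K+1$ sources, such data are modeled by
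$$X_i=\Theta p_i,\qquad i=1,\dots,n,$$
where the columns of $\Theta$ are the vertices of a simplex $\mathcal S_T\subset\mathbb R^K$ and the weights $p_i$ are independent uniform Dirichlet vectors. To unmix the data is to recover $\Theta$ and the weights.

Najafi et al. [1] proved that the Maximum Likelihood Estimator (MLE), the smallest simplex containing the data, has total-variation error $\epsilon$ after $O(K^2\epsilon^{-1}\log(K/\epsilon))$ samples. They left lower bounds and computational complexity open. Total variation adds up the errors of all the facets, so their guarantee is empty for $n<K^2$. Applications, and the experiments of [1], measure the error per source instead. How many samples does that take, and can an efficient algorithm manage with as few?

We show that the best possible relative vertex error is
$$\mathrm{err}\asymp K/n\qquad\text{for}\quad CK\le n\le K^2,$$
and that there are three regimes. Here $0<\gamma<1/2$ is any constant.

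| Sample size | Unmixing to small constant error |
|---|---|
| $n\le cK$ | impossible |
| $CK\le n\le K^{3/2-\gamma}$ | possible, but polynomials of degree $K^{\gamma/24}$ fail |
| $n\ge CK^{3/2}\log^3K$ | possible in polynomial time |

Our main contribution is the threshold $K^{3/2}$. The lower bound is an unconditional theorem about polynomials. For general polynomial-time algorithms it is evidence of hardness, not a proof.

Section 1.1 reviews earlier work and Section 2 fixes the notation. Section 3 gives the results and algorithms, and Section 4 concludes. All proofs are in the appendices.

### 1.1 Related Works

Earlier work falls into two groups: results on simplices, and results on related latent-variable models.

In the first group, Anderson, Goyal and Rademacher [2] gave a polynomial-time algorithm, whose sample bound is quoted as $O(K^{22})$ in [1, 3]. They also reduced the problem to Independent Component Analysis (ICA) by a lifting that we use throughout. Saberi et al. [3] treat Gaussian noise and prove total-variation lower bounds. Li, Guo and Zeng [4] analyze a scalable minimum-volume estimator. Computing the MLE is NP-hard in the worst case [5], which says nothing about random data. Our use of Hadamard's inequality follows identifiability proofs for volume minimization [6].

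In the second group, the closest work is that of Auddy and Yuan [7]. For ICA they obtain error of order $\sqrt{K/n}$, from linearly many samples in principle and from about $K^2$ samples efficiently. For the simplex we improve this error to $K/n$, and the efficient sample size to about $K^{3/2}$.

The low-degree lower bound in [7], like the one for a vector planted in a subspace [8], comes from testing against Gaussian data. That route is closed for the simplex. All its sources are non-Gaussian, and the fluctuations of $\|X_i\|$ reveal this long before unmixing is possible. We therefore bound estimation directly, using cumulants as Schramm and Wein [9] did, and conditioning on latent variables as in [10]. Those arguments exploit independent Gaussian or Bernoulli noise, and our model has none. Lemma 5 takes its place. Lemma 6 handles the dependence among the vertices, by a cumulant version of the orthogonality relations of Weingarten calculus [11].

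On the algorithmic side, our spectral matrix is adapted from tensor PCA [12], and its rounding from [13, 14].

## 2 Notation and Definitions

Let $d=K+1$, and assume that $K$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants that may change between lines. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices. For a random object $Z$, put $\|Z\|_q=(\mathbb E\|Z\|^q)^{1/q}$.

Let $\theta_1,\dots,\theta_d$ be the vertices of $\mathcal S_T$, and let $A$ be the invertible matrix with columns $(\theta_k,1)$. The barycentric coordinates of a point $x$ are $A^{-1}(x,1)$.

**Definition 1.** The *vertex error* of $\hat\theta_1,\dots,\hat\theta_d$ is given by
$$\mathrm{err}^2=\min_\pi\frac1d\sum_k\big\|A^{-1}(\hat\theta_{\pi(k)},1)-e_k\big\|^2,$$
where $\pi$ ranges over permutations.

This is an affine-invariant form of the error reported in [1]. For a regular simplex of edge $\sqrt2$ it is the root-mean-square distance between true and estimated vertices. Placing every estimate at the centroid gives error close to $1$.

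**Definition 2.** A *random regular simplex* is a regular simplex of edge $\sqrt2$, centered at the origin and rotated by a Haar-distributed $U\in O(K)$. A *vertex statistic* is a sum $\sum_k\phi(\theta_k)$ with $\mathbb E\phi(\theta_1)^2<\infty$.

For example, the number of vertices in any given region is a vertex statistic.

Following [2], draw independent $R_i\sim\mathrm{Gamma}(d,1)$ and *lift* the data:
$$Y_i=R_i(X_i,1)=AE_i .$$
The vectors $E_i=R_ip_i$ have independent standard exponential coordinates. Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance of the $Y_i$, and let
$$\mathcal F=\{w:\langle w,Y_i\rangle\ge0\text{ for all }i\}.$$
Working in *source coordinates* means replacing $Y_i$ by $E_i$ and each linear form $w$ by $A^Tw$.

## 3 Unmixing from Few Samples: Method and Results

We begin with the MLE. It assigns weights $Wp$ to the point $\Theta p$, for some $d\times d$ matrix $W$. The direction of the $k$th row $w_k$ describes the $k$th estimated facet.

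**Theorem 1 (Unmixing by the MLE).** *If $n\ge CK$, then with probability at least $1-e^{-K}$ the vertices of the MLE can be labeled so that*
$$\frac1d\sum_k\Big\|\frac{w_k}{\|w_k\|}-e_k\Big\|\le\frac{CK}n,\qquad \mathbb E_p\sum_k|(Wp-p)_k|\le C\sqrt{\frac Kn},$$
*where $p$ is a fresh uniform Dirichlet vector.*

The proof applies to every enclosing simplex whose volume is at most that of $\mathcal S_T$. For the vertices we use a different estimator.

**Theorem 2 (Minimax Vertex Error).**

*(i) If $CK\le n\le K^2$, some estimator has $\mathrm{err}\le CK/n$ with probability at least $1-K^{-10}$, for every $\mathcal S_T$.*

*(ii) For every $n$ and every estimator, there is a simplex for which $\mathrm{err}\ge c\min\{1,K/n\}$ with probability at least $1/2$.*

**Theorem 3 (Efficient Unmixing).** *If $CK^{3/2}\log^3K\le n\le K^2$, a randomized polynomial-time algorithm has $\mathrm{err}\le CK/n$ with probability at least $1-K^{-10}$, for every $\mathcal S_T$.*

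None of these results restricts the shape of the simplex. The next one shows that $3/2$ is the exact exponent for low-degree methods.

**Theorem 4 (Low-Degree Threshold).** *Let $\mathcal S_T$ be a random regular simplex.*

*(i) If $nD^{18}\le cK^{3/2}$, then every vertex statistic $x$ and every polynomial $f(X_1,\dots,X_n)$ of degree at most $D$ satisfy*
$$\mathrm{Cov}(x,f)^2\le\frac{CD^{24}\,n}{K^2}\,\mathrm{Var}(x)\,\mathrm{Var}(f).$$

*(ii) If $n\ge K^{3/2}\log^4K$, some vertex statistic has correlation $1-o(1)$ with a polynomial of degree $O(\log K)$.*

Thus for $n\le K^{3/2-\gamma}$ and $D\le K^{\gamma/24}$, all these correlations are $O(K^{-1/4})$.

Successful unmixing, in contrast, does predict vertex statistics. Round an estimate with $\mathrm{err}\le\epsilon$ to the nearest rotated regular simplex. This at most doubles the error, and telescoping gives $\|\sum_k\hat\theta_k^{\otimes3}-\sum_k\theta_k^{\otimes3}\|\le6\epsilon\sqrt d$. The tensor $\sum_k\theta_k^{\otimes3}$ has mean zero and norm at least $\sqrt{d/2}$, and its entries are vertex statistics.

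### 3.1 Algorithms

The estimator of Theorem 3 runs Algorithm 1 and then Algorithm 2. It uses polynomially many arithmetic operations and eigendecompositions, and $d$ linear programs. The exponent of the polynomial is a large constant that we have not optimized.

**Algorithm 1 (Spectral initialization).** Fix a small constant $\eta$ and let $N=\lceil C_\eta d^{3/2}\log^2d\rceil$. Run the following steps on each of $\lceil30\log d\rceil$ disjoint batches of $9N$ lifted samples.

1. From disjoint triples, form $3N$ vectors $(2Y-Y'-Y'')/\sqrt6$. Let $\Sigma_0$ be the empirical second-moment matrix of the first $N$. Multiply the others by $\Sigma_0^{-1/2}$ to get $Z_1,\dots,Z_N$ and $Z'_1,\dots,Z'_N$.
2. Form the operator on $d\times d$ matrices
$$M=\frac3{2N^2}\sum_{i,j}\langle Z_i,Z'_j\rangle\;Z_iZ_i^T\otimes Z'_jZ_j'^T.\tag{1}$$
Compress it to the symmetric matrices, and let $B_1,\dots,B_d$ be its top $d$ orthonormal eigenvectors.
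3. Let $\Pi$ project onto the eigenspaces of $\sum_iB_i^2$ with eigenvalue at most $2/\eta^2$.
4. Repeat $d^{C_\eta}$ times: draw standard Gaussians $\gamma_i$ and compute a top unit eigenvector $u$ of $\Pi(\sum_i\gamma_iB_i)\Pi$. Keep the form $\Sigma_0^{-1/2}u$ if $\langle u\otimes u,M(u\otimes u)\rangle\ge1-2\eta$.

Output a maximal family of kept forms in which distinct members satisfy $\|\hat\Sigma^{1/2}(u\pm u')\|\ge1/2$ for both signs.

**Algorithm 2 (Refinement).** The input is a list of forms $u_1,\dots,u_d$.

1. Negate $u_k$ if fewer than half of the samples satisfy $\langle u_k,Y_i-\hat\mu\rangle<0$.
2. Minimize $\langle w,\hat\mu\rangle$ over $w\in\mathcal F$ subject to $\langle w,\hat\Sigma u_k\rangle=1$. Rescale the solution so that $\langle w,\hat\mu\rangle=1$, and make it row $k$ of $\hat W$.
3. Raise every singular value of $\hat W\hat\Sigma^{1/2}$ that is below $1/2$ to $1/2$. Call the result $\tilde H$, and put $\hat A=\hat\Sigma^{1/2}\tilde H^{-1}$.
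4. Add to each column of $\hat A$ the multiple of $\hat\mu$ that makes its last coordinate $1$. Output its first $K$ coordinates.

## 4 Conclusions

A simplex can be unmixed from linearly many samples, while low-degree methods need about $K^{3/2}$. Once that many samples are available, computational efficiency costs only a constant factor in accuracy, up to $n=K^2$.

Several questions remain. Theorem 1 controls the facets and weights of the MLE, but not its vertices. We have not determined the vertex error for $n>K^2$. It would also be valuable to derive the hardness from a standard average-case assumption.

## Appendix A: Proof of Theorems

We use three standard facts.

- **(F1)** For $m$ i.i.d. points in $\mathbb R^d$, with probability $1-e^{-2d}$ every halfspace has empirical frequency within $C\sqrt{d/m}$ of its probability [15].
- **(F2)** An isotropic log-concave vector $\xi\in\mathbb R^d$ satisfies $\|\xi\|_q\le C(\sqrt d+q)$ and $\|\langle v,\xi\rangle\|_q\le Cq\|v\|$ [16]. For $d\le m\le d^2$ independent copies, $\|\frac1m\sum_i\xi_i\xi_i^T-I\|\le C\sqrt{d/m}$ with probability $1-Ce^{-c\sqrt d}$ [17].
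- **(F3)** For symmetric matrices $H_i$ of size at most $d^2$, independent signs or standard Gaussians $\varepsilon_i$, and $q\ge\log d$, we have $\|\sum_i\varepsilon_iH_i\|_q\le C\sqrt q\,\|\sum_iH_i^2\|^{1/2}$ [15].

The lemmas stated below are proved in Appendix B.

### Proof of Theorem 1

We work in source coordinates.

**Lemma 1.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\delta\in(0,1)$, $n\ge C_\delta d$ and $\tau=Cd/n\le\delta$. With probability $1-e^{-K}$:*

*(a) every halfspace has empirical frequency within $\delta$ of its probability;*

*(b) for every $k$ and every $w=te_k+\Delta\in\mathcal F$ with $\Delta\perp e_k$, we have $\langle\mathbf 1,\Delta\rangle\ge c_0\|\Delta\|-\tau t_+$.*

*If also $n\le d^2$, then with probability $1-Ce^{-c\sqrt d}$:*

*(c) $\|\hat\mu-\mathbf 1\|+\|\hat\Sigma-I\|\le C\sqrt{d/n}\le\delta$.*

**Lemma 2.** *For every $\eta>0$ there is $\delta>0$, independent of $d$, such that every unit vector $w$ with $\mathbb P(\langle w,E\rangle<0)\le\delta$ and $\langle\mathbf 1,w\rangle\le1+10\delta$ lies within $\eta$ of some $e_k$.*

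From now on, fix $\eta_0=c_0/100$, and let $\delta\le\eta_0/2$ be given by Lemma 2 for $\eta_0/2$.

The MLE contains the data and is no larger than $\mathcal S_T$. Hence $w_k\in\mathcal F$ and $|\det W|\ge1$. Also $\sum_kw_k=\mathbf 1$. Put
$$\bar w_k=\frac{w_k}{\|w_k\|},\qquad s_k=\min_j\|\bar w_k-e_j\|,\qquad\mu_k=\langle\mathbf 1,w_k\rangle .$$

If $s_k>\eta_0$, Lemmas 1(a) and 2 give $\langle\mathbf 1,\bar w_k\rangle>1+10\delta$. Otherwise $\bar w_k=te_j+\Delta$ with $\Delta\perp e_j$, $t\ge1-\|\Delta\|^2$ and $s_k/2\le\|\Delta\|\le\eta_0$. Lemma 1(b) then gives $\langle\mathbf 1,\bar w_k\rangle\ge1+c_0s_k/4-\tau$. In both cases
$$\rho_k:=\log\langle\mathbf 1,\bar w_k\rangle\ge cs_k-2\tau .$$

Let $\bar W$ have rows $\bar w_k$. Since $\|w_k\|=\mu_ke^{-\rho_k}$, the inequality $|\det W|\ge1$ reads
$$\big(-\log|\det\bar W|\big)+\sum_k\rho_k+\Big(-\sum_k\log\mu_k\Big)\le0 .$$
The first term is nonnegative by Hadamard's inequality. The third is nonnegative because $\sum_k\mu_k=d$. So these two terms, $\sum_ks_k$ and $\sum_k|\rho_k|$ are all $O(\tau d)$.

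It follows that only $O(\tau d)$ rows have $s_k>1/4$. Among the other rows, consider one that has the same nearest basis vector as an earlier one. It lies within $1/2$ of the span of the earlier rows, so it contributes at least $\log2$ to $-\log|\det\bar W|$. There are therefore $O(\tau d)$ such repetitions. After relabeling, $\sum_k\|\bar w_k-e_k\|=O(\tau d)$, which is the first claim.

Pinsker's inequality gives $\sum_k|\mu_k-1|=O(\sqrt\tau\,d)$, and hence $\sum_k\|w_k-e_k\|=O(\sqrt\tau\,d)$. The second claim follows from
$$\mathbb E|\langle w_k-e_k,p\rangle|=\tfrac1d\,\mathbb E|\langle w_k-e_k,E\rangle|\le\tfrac1d\big(|\mu_k-1|+\|w_k-e_k\|\big).\qquad\square$$

### Proof of Theorem 2

**Lemma 3.** *Let $CK\le n\le K^2$, and assume (a)–(c) of Lemma 1. If each $u_k$ is within $\eta_0$ of $\pm e_k$ in source coordinates, then Algorithm 2 has $\mathrm{err}\le CK/n$.*

*(i)* Consider the observable set
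$$\mathcal U=\{w\in\mathcal F:\ \langle w,\hat\Sigma w\rangle=1,\ \langle w,\hat\mu\rangle\le1+3\delta\}.$$
In source coordinates it contains a positive multiple of every $e_k$, by Lemma 1(c). Each $w\in\mathcal U$ has $|\|w\|-1|\le\delta$ and $\langle\mathbf 1,w\rangle\le(1+10\delta)\|w\|$. By Lemmas 1(a) and 2, it lies within $\eta_0$ of a basis vector. A maximal $\frac12$-separated subset of $\mathcal U$, in the norm $\|\hat\Sigma^{1/2}\cdot\|$, thus has exactly one element near each $e_k$. Apply Lemma 3 to this subset.

*(ii)* Let $\sigma\le1/10$. Consider antisymmetric matrices with off-diagonal entries $\pm1$ in an orthonormal basis of $\mathbf 1^\perp$. At least half of them have norm at most $C\sqrt d$. A greedy Hamming packing of that half, rescaled, gives $e^{cd^2}$ antisymmetric $d\times d$ matrices with
$$\Delta\mathbf 1=0,\qquad\|\Delta\|\le\sigma,\qquad\|\Delta-\Delta'\|_F\ge c\sigma\sqrt d .$$

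Take the columns of $A=I+\Delta$ as the vertices of a simplex in the hyperplane $\langle\mathbf 1,y\rangle=1$. Column $k$ is within $1/10$ of $e_k$, so the identity is the best matching between any two of these simplices. An estimate with $\mathrm{err}<c\sigma/3$ therefore identifies $\Delta$.

We may give the estimator the lifted samples $Y=AE$. Their density is at most $e^{-\sum_ky_k}$, because $\det A\ge1$. Compare it with the probability density
$$q(y)=(1+\sigma)^{-d}\exp\Big(-\sum_ky_k-(1+1/\sigma)\sum_k(y_k)_-\Big).$$
We have $Y_k=E_k+S_k$, where $S_k$ is independent of $E_k$, has mean zero and has variance at most $\sigma^2$. Hence $\mathbb E(Y_k)_-\le\sigma^2/2$, and
$$\mathrm{KL}(Y\,\|\,q)\le d\sigma+(1+1/\sigma)d\sigma^2/2\le2d\sigma .$$
By Fano's inequality, the average probability of identifying $\Delta$ is at most $(2nd\sigma+\log2)/(cd^2)$. This is below $1/2$ when $\sigma$ is a small multiple of $\min\{1,d/n\}$. $\square$

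### Proof of Theorem 3

Fix a batch. The vectors formed in Step 1 are $A\xi$. The coordinates of $\xi$ are i.i.d. and log-concave, with mean $0$, variance $1$ and third moment $\sqrt{2/3}$.

Let $\Sigma_\xi$ be the empirical second-moment matrix of the first $N$ vectors $\xi$. After whitening, $Z=OG\xi$, where $G=\Sigma_\xi^{-1/2}$ and $O$ is orthogonal. The later steps commute with rotations, so we take $O=I$. Condition on $G$. By (F2), we may assume $\|G-I\|\le C\sqrt{d/N}$. If $g_k$ are the columns of $G$, then
$$\mathbb EM=\sum_{k,l}\langle g_k,g_l\rangle\,g_kg_k^T\otimes g_lg_l^T=(G\otimes G)\,\mathrm{diag}\big(\langle g_k,g_l\rangle\big)_{k,l}\,(G\otimes G)^T.\tag{2}$$
Thus $\|\mathbb EM-P\|\le C\sqrt{d/N}$, where $P$ projects onto the diagonal matrices.

**Lemma 4.** *If $\|G\|\le2$, $d\le N\le d^2$ and $\log d\le q\le20\log d$, then*
$$\|M-\mathbb EM\|_q\le C\big(q^2d^{3/2}/N+q^{3/2}\sqrt{d/N}\big).$$

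By Markov's inequality with $q=20\log d$, we have $\|M-P\|\le\eta$ except with probability $2d^{-20}$. Assume this event.

*Kept vectors are accurate.* A kept $u$ has $\sum_ju_j^4\ge1-3\eta$, so it is within $3\sqrt\eta$ of some $\pm e_k$. In source coordinates the kept form is $G^Tu$. This is within $\eta_0$ of $\pm e_k$ if $\eta$ is small.

*Half of the sources are found.* The projector $\hat P$ onto the span of the $B_i$ satisfies $\|\hat P-P\|\le2\eta$. Since $\operatorname{tr}\sum_iB_i^2=d$, we have $\operatorname{tr}(I-\Pi)\le\eta^2d/2$. So at least half of the indices are *good*, meaning that $\|e_k-\Pi e_k\|\le\eta$.

For a good $k$, let $B$ be $\hat P(e_ke_k^T)$ scaled to unit Frobenius norm. Then $\|\Pi B\Pi-e_ke_k^T\|\le6\eta$. Write $\sum_i\gamma_iB_i=\gamma_0B+B'$, where $\gamma_0$ is standard Gaussian and $B'$ is an independent Gaussian matrix. We have
$$\mathbb E(\Pi B'\Pi)^2\preceq\Pi\Big(\sum_iB_i^2\Big)\Pi\preceq2\eta^{-2}I .$$
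By (F3), $\|\Pi B'\Pi\|\le C\eta^{-1}\sqrt{\log d}$ with probability at least $1/2$. Independently, $\gamma_0\ge C\eta^{-2}\sqrt{\log d}$ with probability $d^{-O_\eta(1)}$.

When both events occur, the matrix in Step 4, divided by $\gamma_0$, is within $7\eta$ of $e_ke_k^T$. Its top eigenvector then has $u_k^4\ge1-C\eta^2\ge1-\eta$, and is kept. The repetitions therefore find every good index, except with probability $d^{-20}$.

*All sources are found.* Permuting the source coordinates preserves their law and the event $\|M-P\|\le\eta$, and it permutes the good indices. Each fixed $k$ is thus found in a given batch with probability at least $1/3$. It is missed in all batches with probability at most $d^{-12}$.

By a union bound, Algorithm 1 outputs exactly one form within $\eta_0$ of $\pm e_k$ for each $k$. Lemma 3 is deterministic given (a)–(c), so it applies although the data are reused. $\square$

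### Proof of Theorem 4

Now $\langle\theta_k,\theta_l\rangle=1_{k=l}-1/d$. Put $T_j=\sum_k\theta_k^{\otimes j}$. The tensors $T_0=d$, $T_1=0$ and $T_2=I$ are deterministic. Write $\kappa(T_{j_1},\dots,T_{j_m})$ for the tensor of joint cumulants of their entries, with respect to the random rotation $U$.

*Step 1: a cumulant expansion.* Let $V_i=R_iX_i=\Theta E_i$. Then
$$\mathbb E\big[e^{\sum_i\langle t_i,V_i\rangle}\,\big|\,U\big]=e^S,\qquad S=\sum_i\sum_{j\ge2}\frac1j\langle T_j,t_i^{\otimes j}\rangle .$$
Given $f$, define $\tilde f$ by dividing each monomial by $\prod_i\mathbb ER_i^{q_i}$, where $q_i$ is its degree in the $i$th sample. Then $\mathbb E[\tilde f(V)\mid U]=\mathbb E[f(X)\mid U]$.

For bounded $x=x(U)$ we have the power-series identity
$$\mathbb E[xe^S]=\mathbb E[e^S]\sum_{m\ge0}\frac1{m!}\kappa(x,\underbrace{S,\dots,S}_{m}).$$
Multiplying an exponential by $t_i$ is the same as differentiating it in $V_i$. Comparing coefficients in $t$ therefore gives
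$$\mathrm{Cov}(x,f)=\sum_{m\ge1}\ \sum_{j_1,\dots,j_m\ge3}\ \sum_{i\in[n]^m}\frac{\big\langle\kappa(x,T_{j_1},\dots,T_{j_m}),\ \mathbb E\nabla_{i_1}^{j_1}\cdots\nabla_{i_m}^{j_m}\tilde f(V)\big\rangle}{m!\,j_1\cdots j_m}.\tag{3}$$
Here $\nabla_i$ differentiates in the $i$th sample. Order $2$ is absent because $T_2$ is deterministic. Only terms with $J:=j_1+\dots+j_m\le D$ are nonzero.

*Step 2: the derivatives.*

**Lemma 5.** *Fix $U$, and suppose $4D^3\le d$. For a polynomial $g$ of one sample, of degree at most $D$, and for $j\ge1$,*
$$\|\mathbb E\nabla^j\tilde g(V)\|\le(4D^{3/2})^j\,\|g(X)\|_2 .$$

Given $U$, the samples are independent. Let $f=\sum_{I\subseteq[n]}f_I$ be the corresponding orthogonal Hoeffding decomposition. The conditional expectation of the derivative in (3) is the image of $f$ under a tensor product of one-sample maps.

For a sample outside $I=\{i_1,\dots,i_m\}$, the map is the expectation. For a sample in $I$, it is a map from Lemma 5, which annihilates constants. So only $f_I$ contributes, and the image has norm at most $(4D^{3/2})^J\|f_I\|_2$.

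Each set $I$ arises from at most $D^m$ tuples. Cauchy–Schwarz and then Jensen's inequality over $U$ give
$$\sum_{i\in[n]^m}\big\|\mathbb E\nabla_{i_1}^{j_1}\cdots\nabla_{i_m}^{j_m}\tilde f(V)\big\|\le(nD)^{m/2}(4D^{3/2})^J\|f\|_2 .\tag{4}$$

*Step 3: spherical harmonics.* Expand $\phi=\sum_j\phi_j$, where $\phi_j(\theta)=\langle\Phi_j,\theta^{\otimes j}\rangle$ and $\Phi_j$ lies in the space $\mathcal H_j$ of symmetric traceless tensors. Put $a_j=\|\phi_j(\theta_1)\|_2$ and $x_j=\langle\Phi_j,T_j\rangle$, so that $x=\sum_jx_j$. Here $x_0$ is constant and $x_1=x_2=0$.

By the Funk–Hecke formula, the $x_j$ are uncorrelated, and for $j\ge3$
$$\mathrm{Var}(x_j)=d\,a_j^2\big(1+KQ_j(-1/K)\big).$$
The normalized Gegenbauer polynomial is $Q_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^j$, where $\zeta$ is one coordinate of a uniform point of $S^{K-2}$. For $j\ge3$ this gives $|Q_j(-1/K)|\le\mathbb E(K^{-2}+\zeta^2)^{3/2}\le CK^{-3/2}$. Hence
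$$\mathrm{Var}(x_j)\ge d\,a_j^2/2 .\tag{5}$$

The tensor $\kappa=\kappa(T_j,T_{j_1},\dots,T_{j_m})$ is $O(K)$-invariant, so it is a linear combination of pairings of its indices. If $j>J$, every pairing joins two indices of $T_j$, and the contraction with the traceless $\Phi_j$ vanishes. Thus only $j\le D$ matters.

Consider two invariant quadratic forms on the irreducible space $\mathcal H_j$. The first is the squared norm of the contraction of $\Phi$ with $\kappa$, and its trace is at most $\|\kappa\|^2$. The second is $\mathbb E\langle\Phi,\theta_1^{\otimes j}\rangle^2$, and its trace is the squared norm of the projection of $\theta_1^{\otimes j}$ onto $\mathcal H_j$. That trace is at least $4^{-j}$: test against $\mathrm{Re}(u+\mathrm iv)^{\otimes j}$, with $u,v$ orthonormal and $u$ parallel to $\theta_1$. By Schur's lemma the two forms are proportional, so
$$\|\kappa(x_j,T_{j_1},\dots,T_{j_m})\|\le2^ja_j\|\kappa\| .\tag{6}$$

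*Step 4: the cumulants.*

**Lemma 6.** *Let $m\ge1$ and $j_1,\dots,j_m\ge0$, with sum $J\le J_*$, where $1\le J_*\le K/2$. With $\Lambda=10J_*$,*
$$\|\kappa(T_{j_1},\dots,T_{j_m})\|\le d\,K^{-J/4}\,(m-1)!\,\Lambda^{J+m-1}.$$

Apply this to the $m+1$ tensors in $\kappa$, with $J_*=2D$ and $\Lambda=20D$. Combining it with (3), (4) and (6) gives
$$|\mathrm{Cov}(x_j,f)|\le d\,a_j\|f\|_2\,(2\Lambda K^{-1/4})^j\sum_{m\ge1}\varrho^m,\qquad\varrho=\Lambda\sqrt{nD}\sum_{l\ge3}\big(4\Lambda D^{3/2}K^{-1/4}\big)^l .$$
The hypothesis $nD^{18}\le cK^{3/2}$ implies $D\le K^{1/12}$. So Lemmas 5 and 6 apply, and $\varrho\le CD^9\sqrt n\,K^{-3/4}\le1/2$. Center $f$, use (5), and sum over $j\ge3$:
$$|\mathrm{Cov}(x,f)|\le C\sqrt d\,D^3K^{-3/4}\varrho\,\sqrt{\mathrm{Var}(x)\mathrm{Var}(f)}\le\frac{CD^{12}\sqrt n}K\sqrt{\mathrm{Var}(x)\mathrm{Var}(f)} .$$
This proves (i).

*Proof of (ii).* Lift the data as $(V_i,R_i/\sqrt d)=GE_i$. This $G$ is orthogonal, so no whitening is needed. Form $M$ as in (1), with $N=\lfloor K^{3/2}(\log K)^4/6\rfloor$. By (2), its conditional mean is the rank-$d$ projector $P_G=\sum_kg_k^{\otimes4}$.

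Let $L=\lceil\log d\rceil$. Lemma 4 gives $\|M-P_G\|_{2L}\le\varepsilon:=C/\log^2K$. Expand $M^L$ into words in $P_G$ and $M-P_G$. Every word containing $P_G$ has rank at most $d$, so
$$\big(\mathbb E\|M^L-P_G\|_F^2\big)^{1/2}\le d\,\varepsilon^L+\sqrt d\,\big((1+\varepsilon)^L-1\big)=o(\sqrt d).$$

The first $K$ coordinates of $P_G$ form $T_4$. By Step 3, the variances of $\langle\Phi,T_4\rangle$ over an orthonormal basis of $\mathcal H_4$ sum to at least $cd$. So for some basis element, $\langle\Phi,M^L\rangle$ estimates $\langle\Phi,T_4\rangle$ with relative mean-square error $o(1)$. Averaging over the $R_i$ does not increase this error, and it leaves a polynomial in the $X_i$ of degree at most $6L$. $\square$

## Appendix B: Proofs of Lemmas

### Proof of Lemma 1

Part (a) is (F1). Part (c) follows from (F2), applied to the vectors $E_i-\mathbf 1$ and to $\sqrt n(\hat\mu-\mathbf 1)$.

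For (b), let $v$ be a unit vector. The variable $\langle v,E-\mathbf 1\rangle$ has mean $0$, variance $1$ and fourth moment at most $9$. By the Paley–Zygmund inequality, it is at most $-c_0$ with probability at least $c_0$, for an absolute $c_0$.

Fix $k$. By Chernoff's bound, at least $n\tau/4$ samples have $E_{ik}\le\tau$, except with probability $e^{-2d}$. Their other coordinates are still independent exponentials. By (F1), again except with probability $e^{-2d}$, for every $\Delta\perp e_k$ one of these samples has $\langle\Delta,E_i-\mathbf 1\rangle\le-c_0\|\Delta\|$. For that sample,
$$0\le\langle w,E_i\rangle\le\tau t_++\langle\mathbf 1,\Delta\rangle-c_0\|\Delta\| .$$
A union bound over $k$ finishes the proof. $\square$

### Proof of Lemma 2

Suppose there are counterexamples with $\delta\to0$, in arbitrary dimensions. The variables $\langle w,E\rangle$ are log-concave with variance $1$. Their means are bounded above by hypothesis and below by Chebyshev's inequality. A subsequence converges, with all moments, to a log-concave variable $S\ge0$ with $\mathrm{Var}(S)=1$ and $\mathbb ES\le1$.

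The survival function of $S$ is log-concave, so $\mathbb E(S-t)_+\le\mathbb P(S>t)\,\mathbb ES$ for $t\ge0$. Integrating in $t$ gives $\mathrm{Var}(S)\le(\mathbb ES)^2$. Equality must therefore hold throughout, which forces $S$ to be standard exponential.

The third central moments then satisfy $2\sum_jw_j^3\to2$. Since $\sum_jw_j^3\le\max_jw_j$, we get $\max_jw_j\to1$, a contradiction. $\square$

### Proof of Lemma 3

*Signs.* Work in source coordinates. If $\|u-e_k\|\le\eta_0$, then $\langle u,E-\hat\mu\rangle$ differs from $E_k-1$ by at most $0.021$ in $L^2$. It is negative with probability at least $\mathbb P(E_k<0.85)-(0.021/0.15)^2>0.55$. By (a), Step 1 chooses the correct sign.

*The linear program.* Put $v=\hat\Sigma u_k$, so that $\|v-e_k\|\le3\eta_0$. The point $e_k/v_k$ is feasible, with value $\lambda=\hat\mu_k/v_k\in(0,2)$.

Let $w=te_k+\Delta$, with $\Delta\perp e_k$, be feasible with value at most $\lambda$. Then $\langle\hat\mu-\lambda v,w\rangle\le0$. The $k$th coordinate of $\hat\mu-\lambda v$ is zero, and the vector of its other coordinates is within $\delta+6\eta_0\le c_0/2$ of $\mathbf 1$. Hence $\langle\mathbf 1,\Delta\rangle\le c_0\|\Delta\|/2$. Together with (b) and $w\ne0$, this gives
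$$t>0,\qquad\|\Delta\|\le2\tau t/c_0,\qquad|\langle\mathbf 1,\Delta\rangle|\le\tau t .$$
In particular this sublevel set is compact, so a minimizer exists. Since $\langle w,\hat\mu\rangle=t(\hat\mu_k+O(\tau))$, the rescaled minimizer is within $C(\tau+|\hat\mu_k-1|)$ of $e_k$.

Return to the observed coordinates. By (c) and $n\le K^2$,
$$\|\hat WA-I\|_F\le C\big(\tau\sqrt d+\sqrt{d/n}\big)\le C\tau\sqrt d .$$

*Inversion.* The singular values of $H=A^{-1}\hat\Sigma^{1/2}$ lie in $[0.9,1.1]$. Among matrices with all singular values at least $1/2$, the matrix $\tilde H$ is nearest to $\hat W\hat\Sigma^{1/2}=\hat WAH$ in Frobenius norm. Since $H$ is such a matrix, $\|\tilde H-H\|_F\le2.2\|\hat WA-I\|_F$. Thus $A^{-1}\hat A-I=(H-\tilde H)\tilde H^{-1}$ has Frobenius norm $O(\tau\sqrt d)$.

In source coordinates, Step 4 multiplies each column error by $I-\hat\mu\mathbf 1^T/\langle\mathbf 1,\hat\mu\rangle$, which has norm at most $3$. $\square$

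### Proof of Lemma 4

Let $F$ take values in symmetric matrices of size at most $d$. Symmetrization and (F3) give
$$\Big\|\frac1N\sum_iZ_iZ_i^T\otimes F(Z_i)-\mathbb E\big[ZZ^T\otimes F(Z)\big]\Big\|_q\le\frac{C\sqrt q}N\,\bigg\|\max_i\|Z_i\|\,\max_i\|F(Z_i)\|\,\Big\|\sum_iZ_iZ_i^T\Big\|^{1/2}\bigg\|_q .$$
Apply Hölder's inequality. Each maximum costs a factor $N^{1/(3q)}\le C$. By (F2), the first factor has $L^{3q}$ norm $O(\sqrt d)$. The last has $L^{3q}$ norm $O(\sqrt N)$, where on the exceptional event of (F2) we use $\|\sum_iZ_iZ_i^T\|\le\sum_i\|Z_i\|^2$. So the left side is at most
$$C\sqrt{qd/N}\,\|F(Z)\|_{3q},\tag{7}$$
and the same holds with $3q$ in place of $q$.

Define
$$\Psi(z)=\mathbb E\langle z,Z\rangle ZZ^T=\sqrt{2/3}\;G\,\mathrm{diag}(G^Tz)\,G^T,\qquad\hat\Psi(z)=\frac1N\sum_j\langle z,Z'_j\rangle Z'_jZ_j'^T .$$
By (F2), $\|\Psi(Z)\|_{3q}\le Cq$. Applying (7) to the scalar function $F=\langle z,\cdot\rangle$ gives $\|\hat\Psi(z)-\Psi(z)\|_{3q}\le Cq\|z\|\sqrt{qd/N}$. For an independent $Z$, it follows that
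$$\|\hat\Psi(Z)\|_{3q}\le Cq\big(1+d\sqrt{q/N}\big).$$

Now $\frac23M=\frac1N\sum_iZ_iZ_i^T\otimes\hat\Psi(Z_i)$. Its mean given the $Z'_j$ is $\frac1N\sum_j\Psi(Z'_j)\otimes Z'_jZ_j'^T$. Apply (7) conditionally with $F=\hat\Psi$, and then to this conditional mean with $F=\Psi$. Adding the two bounds proves the lemma. $\square$

### Proof of Lemma 5

We first show that every polynomial $F$ of degree at most $D$ in $E$ satisfies
$$\|\mathbb E\nabla^qF(E)\|\le D^{3q/2}\|F(E)\|_2 .\tag{8}$$

Expand $F$ in the orthonormal Laguerre basis $L_\beta$. From $L_b'=-\sum_{i<b}L_i$ we get $|\mathbb EL_b^{(a)}|=\binom{b-1}{a-1}$ for $a,b\ge1$. So $\mathbb E\partial^\alpha L_\beta$ vanishes unless $\alpha$ and $\beta$ have the same support. In that case its absolute value is the product of $\binom{\beta_k-1}{\alpha_k-1}$ over the support.

Summed over $|\alpha|=q$, these values give $\binom{|\beta|-s}{q-s}\le D^q$, where $s$ is the size of the support. Summed over $|\beta|\le D$, they give at most $\prod_k\binom D{\alpha_k}\le D^q$. Schur's test yields
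$$\sum_{|\alpha|=q}(\mathbb E\partial^\alpha F)^2\le D^{2q}\|F\|_2^2 .$$
For $q\le D$, each $\alpha$ occurs at most $q!\le D^q$ times in $\nabla^qF$. This proves (8).

Next homogenize $g$. Write $(d)_q=\mathbb ER^q=d(d+1)\cdots(d+q-1)$, and put $h(v,\rho)=\rho^Dg(v/\rho)/(d)_D$. Then $h(V,R)$ is a polynomial of degree $D$ in $E$. Since $R$ is independent of $X$,
$$\|h(V,R)\|_2^2=\frac{(d)_{2D}}{(d)_D^2}\,\|g(X)\|_2^2\le4\|g(X)\|_2^2 .$$

We claim that
$$\mathbb E\nabla^j\tilde g(V)=\mathbb E\big[(1-\partial_\rho)^{-j}\nabla_v^jh(V,R)\big].$$
On polynomials, $(1-\partial_\rho)^{-j}$ adds an independent $R'\sim\mathrm{Gamma}(j,1)$ to $\rho$ and averages over it. Suppose $g$ is homogeneous of degree $q\ge j$. Then $\mathbb E[R^{q-j}(R+R')^{D-q}]=(d)_{q-j}(d+q)_{D-q}$, so both sides equal $\frac{(d)_{q-j}}{(d)_q}\mathbb E\nabla^jg(X)$. If $q<j$, both sides vanish. The claim follows by linearity.

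The map $E\mapsto(V,R/\sqrt d)$ is orthogonal. Expanding $(1-\partial_\rho)^{-j}$ and using (8),
$$\|\mathbb E\nabla^j\tilde g(V)\|\le2\|g(X)\|_2\sum_{l\ge0}\binom{j+l-1}l\frac{D^{3(j+l)/2}}{d^{l/2}}=\frac{2D^{3j/2}\|g(X)\|_2}{(1-\sqrt{D^3/d})^{\,j}} .$$
Since $4D^3\le d$, this is at most $(4D^{3/2})^j\|g(X)\|_2$. $\square$

### Proof of Lemma 6

We need two properties of $O(K)$-invariant tensors.

*First property.* Let $\kappa$ be invariant of order $J\ge1$, and let $\Omega_{xy}=e_xe_y^T-e_ye_x^T$. Invariance gives $\sum_b\Omega_{xy}^{(b)}\kappa=0$, where the superscript marks the index acted on. Apply $\Omega_{xy}^{(1)}$ and sum over $x<y$ to get
$$(K-1)\kappa=\sum_{b=2}^J\big(I_{1b}\otimes\operatorname{tr}_{1b}\kappa-\operatorname{swap}_{1b}\kappa\big).$$
Here $\operatorname{tr}_{1b}$ contracts indices $1$ and $b$, $I_{1b}$ is the identity placed in those indices, and $\operatorname{swap}_{1b}$ exchanges them. The tensor $I_{1b}$ has Euclidean norm $\sqrt K$, and swaps preserve norms. Since $J\le K/2$,
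$$\|\kappa\|\le\frac{2J}{\sqrt K}\max_b\|\operatorname{tr}_{1b}\kappa\| .\tag{9}$$

*Second property.* Write $\kappa'\cdot\kappa''$ for the contraction of two invariant tensors along one index. Flattened along that index, $\kappa'$ has a $K\times K$ Gram matrix that commutes with $O(K)$. This matrix therefore equals $\|\kappa'\|^2I/K$, and so
$$\|\kappa'\cdot\kappa''\|=\|\kappa'\|\,\|\kappa''\|/\sqrt K .\tag{10}$$

*Induction on $J+m$.* Let $\kappa=\kappa(T_{j_1},\dots,T_{j_m})$. If some $j_a=0$, then $\kappa=d$ for $m=1$ and $\kappa=0$ otherwise, so the bound holds. Assume that all $j_a\ge1$, and put
$$\beta=d\,K^{-(J-2)/4}(m-1)!\,\Lambda^{J+m-2}.$$
By (9), it suffices to prove $\|\operatorname{tr}_{1b}\kappa\|\le5\beta$ for every $b$.

If $b$ is an index of $T_{j_1}$, the trace replaces $T_{j_1}$ by $(K/d)T_{j_1-2}$. The induction hypothesis bounds the result by $\beta$.

Otherwise we may assume that $b$ is an index of $T_{j_2}$. The inner products of the vertices give
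$$T_{j_1}\cdot T_{j_2}=T_{j_1+j_2-2}-\tfrac1d\,T_{j_1-1}\otimes T_{j_2-1}.$$
Let $\mathcal R=(T_{j_3},\dots,T_{j_m})$. The product rule for cumulants states that
$$\kappa(yz,\mathcal R)=\kappa(y,z,\mathcal R)+\sum_{\mathcal I\subseteq\mathcal R}\kappa(y,\mathcal I)\,\kappa(z,\mathcal I^c).$$
Using it twice gives, up to the order of the indices,
$$\begin{aligned}\operatorname{tr}_{1b}\kappa={}&\kappa(T_{j_1+j_2-2},\mathcal R)-\tfrac1d\,\kappa(T_{j_1-1},T_{j_2-1},\mathcal R)\\&-\tfrac1d\sum_{\mathcal I}\kappa(T_{j_1-1},\mathcal I)\otimes\kappa(T_{j_2-1},\mathcal I^c)-\sum_{\mathcal I}\kappa(T_{j_1},\mathcal I)\cdot\kappa(T_{j_2},\mathcal I^c).\end{aligned}$$

The induction hypothesis applies to every cumulant on the right, and $\sum_{\mathcal I}|\mathcal I|!\,|\mathcal I^c|!=(m-1)!$. Hence each of the first three terms has norm at most $\beta$. By (10), the last has norm at most
$$K^{-1/2}\,d^2K^{-J/4}(m-1)!\,\Lambda^{J+m-2}=(d/K)\beta\le2\beta .$$
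The total is at most $5\beta$, which completes the induction. $\square$
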